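# The Adaptivity Gap of Fixed Intervention Lists for Causal Graph Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive algorithms for causal discovery use past outcomes in two ways: to plan new interventions, and to cancel interventions that have become redundant. We ask how much cancellation achieves alone. The designer commits to a list of interventions, and an entry is skipped when all its incident edges are already oriented.

One list attains the optimal worst-case trade-off between rounds and interventions. On individual essential graphs, however, a list with $r$ batches can be worse than three planned rounds by a factor $\Theta(n^{1/r})$, for every fixed $r$. Our main result concerns lists that are checked before every entry. Every essential graph on $n$ vertices with clique number $\omega$ has a list within a factor $O(\min\{\omega,\sqrt{\log n}\})$ of its optimal fully adaptive algorithm. We prove a nearly matching lower bound of $\Omega(\min\{\omega,\sqrt{\log n/\log\log n}\})$, even for randomized lists.

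## 1 Introduction

Observational data determine a causal DAG only up to its essential graph, and the remaining edges must be oriented by interventions. Choo and Shiragur [CS23a] studied how the number of interventions depends on the number $r$ of rounds in which a scientist may send new instructions to a laboratory. For $r\le\log n$, they showed that $\Theta(rn^{1/r})$ is the best possible ratio to the verification number $\nu_1(G^*)$.

Their experiments use a second, weaker kind of adaptivity, which they call a *check*: a planned intervention is skipped if it has no unoriented incident edge. They charge a full round for each check. Yet a laboratory can perform checks without consulting anyone, and a protocol that uses only checks can be written down in advance as a single list. We ask whether checks can replace planning altogether.

**Problem setup.** All interventions are atomic. A vertex is *relevant* while it has an unoriented incident edge. An *$r$-batch list* is a sequence of disjoint vertex sets $V_1,\dots,V_r$, chosen from the essential graph $G$ alone. Round $i$ *executes* (intervenes on) those vertices of $V_i$ that are relevant when the round starts. The list must recover every DAG with essential graph $G$. When the number of checks is unlimited, the batches are singletons and we simply say *list*.

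Let $\mathrm{list}_r(G)$ and $\mathrm{list}(G)$ be the least worst-case numbers of executed interventions in these two models. Let $\mathrm{adapt}_r(G)$ and $\mathrm{adapt}(G)$ be the corresponding optima for deterministic $r$-adaptive and fully adaptive algorithms.

### 1.1 Contributions

We assume causal sufficiency, faithfulness and ideal interventions. First, the guarantee of [CS23a] needs no planning after the start.

**Theorem 1 (Worst-case trade-off).** One can compute in polynomial time an ordering of the vertices which, for every $r$, can be cut into $r$ batches that execute at most $6rn^{1/r}\nu_1(G^*)$ interventions.

Thus $\mathrm{list}_r(G)\le 6rn^{1/r}\,\mathrm{adapt}(G)$. For fixed $r$ this is tight, even against three planned rounds.

**Theorem 2 (Few checks).** Let $r\ge1$ and $\Delta\ge2$.

1. Some essential graph on at most $r+3\Delta^r$ vertices has $\mathrm{adapt}_3\le 2r+1$ and $\mathrm{list}_r\ge\Delta$.
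2. Some essential graph on at most $r+2\Delta^{r+1}$ vertices has $\mathrm{adapt}_2\le 2r+2$ and $\mathrm{list}_r\ge\Delta$.

With unlimited checks, Theorem 1 bounds the ratio $\mathrm{list}/\mathrm{adapt}$ by $O(\log n)$. Paths show that no comparison with $\nu_1$ can give more. Our main result compares directly with the adaptive optimum. Here $\omega$ is the size of the largest undirected clique.

**Theorem 3 (Upper bound).** Every essential graph $G$ on $n$ vertices satisfies
$$\mathrm{list}(G)=O\big(\min\{\omega,\sqrt{\log n}\}\big)\cdot\mathrm{adapt}(G).$$

**Theorem 4 (Lower bound).** For every $k\ge2$ there is an essential graph with $\omega=k+1$, $\log n=O(k^2\log k)$ and $\mathrm{adapt}\le 3k+1$, on which every distribution over lists executes more than $k^2/2$ interventions in expectation for some DAG.

So the largest ratio is $\Theta(\omega)$ in terms of the clique number. In terms of $n$, it lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\sqrt{\log n})$. Theorem 3 is an existence result: its construction uses optimal adaptive costs, and we do not claim that it runs in polynomial time.

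### 1.2 Outline

Section 2 gives background and related work. Section 3 proves Theorem 1, and Section 4 proves Theorem 3. Section 5 lists open questions. The lower bounds are proved in Appendix A.

## 2 Preliminaries

Logarithms are in base 2. We write $N(u)$ and $N[u]$ for open and closed neighborhoods, and $N(C)$ for the neighbors of a set $C$ outside $C$.

The chain components of an essential graph are oriented independently [HB14], so adaptive costs add over components and lists can be merged. We therefore assume that $G=(V,E)$ is a connected undirected chordal graph with $n\ge2$.

### 2.1 Chordal graphs

Fix a clique tree $T$ of $G$ [BP93]. It has fewer than $n$ *nodes*, and node $z$ represents the maximal clique $K_z$. The nodes containing a vertex $v$ form a subtree $T_v$. For a connected set $U$, the union $T_U=\bigcup_{v\in U}T_v$ is also a subtree. For an edge $e=zz'$ of $T$, let $\mathrm{sep}(e)=K_z\cap K_{z'}$.

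### 2.2 Causal graph basics

Let $[G]$ be the set of acyclic orientations of $G$ in which every parent set $Pa(v)$ is a clique. Write $Pa[v]=Pa(v)\cup\{v\}$. An arc $u\to v$ is *covered* if $Pa(v)=Pa[u]$, and we then call $u$ a *tail*. A set is *ancestral* if no arc enters it. We use the following known facts.

* **(F1)** Intervening on $v$ reveals $Pa(v)$. An edge is oriented once all consistent members of $[G]$ agree on it. The resulting graph has no partially directed cycle, and the vertices of a chain component have the same parents outside it [HB12].
* **(F2)** A covered arc stays unoriented until one of its ends is intervened on, and $\nu_1(G^*)$ is the size of a minimum vertex cover of the covered arcs. At any time, the chain components $H$ satisfy $\sum_H\lfloor\omega(H)/2\rfloor\le\nu_1(G^*)$ [CSB22].
* **(F3)** A fixed vertex set orients every member of $[G]$ exactly when it is a vertex cover [KDV17, CSB22]. Skipping loses no information, so the same holds for lists.
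* **(F4)** Every ordered clique starts a topological order of some member of $[G]$ (see [WBL21]).

In a member of $[G]$, each non-source vertex $v$ has a last parent $p(v)$, and $Pa(v)\subseteq Pa[p(v)]$. The arcs $p(v)\to v$ form a rooted tree, the Hasse diagram of the ancestor order $\preceq$ [CS23b]. Write $[x,v]$ for its path from $x$ down to $v$, and $Des[x]=\{v:x\preceq v\}$. The following consequences are used throughout.

* If $a\to v$ and $a\prec b\prec v$, then $a\to b$.
* $Des[x]$ is a component of $G-Pa(x)$.
* Every connected set has a *top* vertex, which is an ancestor of all its other vertices.
* In-degree rises by one along a covered arc, and does not rise along any other Hasse arc.

### 2.3 Related work

**Causal discovery.** The closest work is [CS23a], where checks appear as an implementation device. Separator-based adaptive search was developed in [GKS+19, SMG+20, CSB22]. To our knowledge, lists with checks have not been analyzed before.

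Our proofs use three ideas from this literature. Lemma 5 is a form of the Hasse-interval view of [CS23b]. The petals of Section 4.1 are the subproblems of the Clique-Picking algorithm [WBL21]. Our spines resemble the clique blocks of [PSS22].

**Fixed orders.** Comparing a fixed order with an adaptive policy follows [DGV08]. On trees, search strategies correspond to vertex rankings [OP06], so lists lose nothing there. We borrow Steiner-closed search trees from [BCI+20].

## 3 Warmup: one list for every $r$

Theorem 1 follows by making the balanced partitions of [CS23a] static.

**Proof of Theorem 1.** Decompose $T$ recursively by centroids. Let $s(z)$ be the size of the subtree of which $z$ is chosen as centroid. List the cliques by decreasing $s(z)$, keeping the first occurrence of each vertex. With $L=n^{1/r}$, batch $i$ comes from the nodes with $n/L^i\le s(z)<n/L^{i-1}$.

Put $\sigma=n/L^i$. Deleting the nodes of earlier batches leaves subtrees of size less than $L\sigma$. Nodes with $2^j\sigma\le s(z)<2^{j+1}\sigma$ are centroids of disjoint subtrees. Hence each remaining subtree contains at most $\sum_{j\ge0}L/2^j=2L$ nodes of batch $i$.

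Let $H$ be a chain component with at least two vertices at the start of round $i$. It avoids all earlier cliques, so $T_H$ lies in one remaining subtree. Round $i$ therefore executes at most $2L\,\omega(H)\le6L\lfloor\omega(H)/2\rfloor$ vertices of $H$. Summing with (F2) proves the theorem. ∎

## 4 Full generality

We now prove Theorem 3. Write $g=\mathrm{adapt}(G)$.

The list interleaves centroids with the best questions of a guessing game derived from the optimal adaptive algorithm. Each vertex will have a *width*, which depends on the ground truth. The game bounds the cost of the vertices of width at most $t$ by $O(tg)$. The centroids bound the cost of the wider vertices by roughly $(g/t)\log n$. The two bounds meet at $t=\sqrt{\log n}$.

### 4.1 Decomposing the ground truth

Fix $G^*\in[G]$ and define
$$F(x)=\{v\succeq x: Pa(x)\subseteq Pa(v)\}.$$
If $v\in F(x)$, then $[x,v]\subseteq F(x)$. So $F(x)$ is the component of $x$ in the subgraph induced by the common neighbors of $Pa(x)$. Any two of these sets are nested or disjoint. Moreover, $|F(x)|>1$ exactly when $x$ is a tail, which holds exactly when the clique $Pa[x]$ is not maximal.

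For a non-source $v$, let $\alpha(v)$ be the lowest $x\prec v$ with $v\in F(x)$, and put $J(v)=[\alpha(v),v]$. Then
$$Pa(w)=Pa(\alpha(v))\ \dot\cup\ \big(Pa(w)\cap J(v)\big)\qquad\text{for all }w\in J(v).\tag{1}$$
The *width* of $v$ is $\max_{w\in J(v)}|Pa(w)\cap J(v)|$. It is less than $\omega$.

**Lemma 5.** A list executes a non-tail $v$ only if no other vertex of $J(v)$ precedes $v$ in the list.

*Proof.* Suppose $v$ is relevant when reached. Let $H$ be its chain component and $x$ the top of $H$. By (F1), $H\subseteq F(x)$. So $x$ is a tail, $x\ne v$, and $x\preceq\alpha(v)$. As there is no partially directed cycle, $J(v)\subseteq[x,v]\subseteq H$. Earlier entries of the list are no longer relevant, so none lies in $H$. ∎

Let $K$ be an ancestral maximal clique. Its *petals* are the maximal sets among the $F(x)$ with $x\notin K$. They partition $V\setminus K$. For $u\notin K$, let $C_K(u)$ be the unique component of $G-N[u]$ that meets $K$.

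**Lemma 6.** Let $P=F(x)$ be a petal of $K$, and let $u\in P$.

1. $Pa(x)=N(C_K(u))$. Thus $u$ and $C_K(u)$ determine $Pa(x)$ and $P$, and the petals depend only on $G$ and $K$.
2. The node of $T_{Des[x]}$ nearest to $K$ contains $Pa(x)$. If $P=\{x\}$, this node is $Pa[x]$.
3. Reorienting $K$ and each petal, acyclically and without v-structures, gives a member of $[G]$.

*Proof.* (1) Put $C=C_K(u)$ and $\sigma=N(C)\subseteq N(u)$, so that $K\subseteq C\cup\sigma$. The set $C$ avoids $Pa(x)$ and meets $K$. Hence $C\cup\sigma$ avoids $Des[x]$, and so $\sigma\subseteq Pa(x)$.

The component of $u$ in $G-\sigma$ contains $Des[x]$ and avoids $K$. Its top $x'$ satisfies $x'\preceq x$ and $Pa(x')\subseteq\sigma\subseteq Pa(x)$. Thus $F(x)\subseteq F(x')$. By maximality $x'=x$, so $Pa(x)=\sigma$.

(2) The subtrees $T_C$ and $T_{Des[x]}$ are disjoint, and the first contains $K$. For every $s\in Pa(x)$, the subtree $T_s$ meets both, so it contains the stated node. The other vertices of that node lie in $F(x)$.

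(3) Parent sets remain cliques. No arc enters $K$, and an arc from a petal $F(x)$ to another petal $F(x')$ implies $x\prec x'$. So no cycle arises. ∎

**Subproblems.** We define sets $F=F(x)$ recursively, starting with $F=V$. Follow covered arcs from $x$ until a non-tail is reached. The visited vertices form the *spine* $\Sigma$, an ancestral maximal clique of $G^*[F]$. The non-singleton petals of $\Sigma$ in $G[F]$ are the *child* subproblems. The vertices of its singleton petals are *owned* by $F$. Note that for $w\in F$, the set $F(w)$ is the same in $G^*[F]$ as in $G^*$.

Every vertex lies in one spine or is owned by one subproblem, and owned vertices are not tails. The spines are disjoint covered paths with at least two vertices each. Since $\nu_1(G^*)\le g$, (F2) shows that
$$\text{there are at most }g\text{ subproblems and at most }3g\text{ spine vertices.}\tag{2}$$

For a subproblem $F=F(x)$ we use the following notation.

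* $S=Pa(x)$.
* $y$ is the node with $K_y=S\cup\Sigma$.
* $Y=T_F\cap\bigcap_{s\in S}T_s$. This subtree contains $y$, and its nodes correspond to the maximal cliques of $G[F]$.

By (F4), we can reorient $G-Des[x]$ so that $S$ comes first. This makes $K_y$ ancestral and changes no parent set in $Des[x]$. Lemma 6(2) then gives the following.

> **(★)** Let $F(w)$ be maximal among the sets with $w\in Des[x]\setminus\Sigma$. The node of $T_{Des[w]}$ nearest to $y$ contains $Pa(w)$. If $F(w)=\{w\}$, this node is $Pa[w]$.

In particular, (★) applies to the children of $F$ and to the vertices it owns.

### 4.2 A guessing game

A maximal clique $K$ is hidden. A question is a vertex $u$. The answer is "inside" if $u\in K$, and $C_K(u)$ otherwise.

A set $R$ of maximal cliques is *settled* if some set $Q$ satisfies $Q\subseteq K$ and $|K\setminus Q|\le1$ for all $K\in R$. A *questionnaire* for $R$ is a decision tree in which the members of $R$ reaching any one leaf form a settled set. Let $\mathrm{depth}(K)$ be the number of questions asked when $K$ is hidden. Define
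$$\Psi_G(K)=\sum_P\big(\mathrm{adapt}(G[P])-1\big),$$
where $P$ ranges over the non-singleton petals of $K$.

**Lemma 7.** Every connected chordal graph $G$ has a questionnaire for all its maximal cliques with $\mathrm{depth}(K)+\Psi_G(K)\le\mathrm{adapt}(G)$ for every $K$.

*Proof.* For each connected set $P$, fix an adversary that forces $\mathrm{adapt}(G[P])$ interventions on $G[P]$. Simulate an optimal adaptive algorithm for $G$. When it intervenes on $u$, ask the question $u$, unless $u$ lies in a petal that is already known. Reply to the algorithm as follows.

* If $u$ is inside, its parents are the earlier inside vertices.
* Otherwise, Lemma 6(1) identifies its petal $P$ and the parents outside $P$. The adversary for $P$ supplies the parents inside $P$.

By Lemma 6(3), these replies are consistent with a member of $[G]$, and $K$ and the petals can be completed independently. The algorithm stops only when one DAG remains. By then it has intervened on all but at most one vertex of $K$, so the inside vertices serve as $Q$. It has also spent at least $\mathrm{adapt}(G[P])$ interventions in each petal $P$, where we asked at most one question. ∎

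For a nonempty set $R$ of nodes of $T$, let
$$h(R)=\min_{\text{questionnaires for }R}\ \max_{z\in R}\ \big(\mathrm{depth}(K_z)+\Psi_G(K_z)\big).$$
The function $h$ does not depend on $G^*$ and is monotone under inclusion. Also $h(R)\ge\Psi_G(K_z)$ for $z\in R$. If $R$ is unsettled, let $v_R$ be an optimal first question. Every subset of $R$ on which its answer is constant has $h$-value at most $h(R)-1$.

**Lemma 8.** Summing over all subproblems, $\sum\big(h(Y)-\Psi_G(K_y)\big)\le2g$.

*Proof.* Fix a subproblem $F$. We transfer Lemma 7 from $G[F]$ to $Y$.

First let $u\in F$, and take an induced path of $G-N[u]$ with both ends in $F$. Each $s\in S$ is adjacent to both ends, and hence, by chordality, to the whole path. So the path stays in $F$. For hidden cliques in $Y$, the answer to $u$ in $G[F]$ is therefore obtained by restricting its answer in $G$ to $F$.

Next let $z\in Y$, and take a member of $[G]$ that starts with $S$ followed by the rest of $K_z$. In this DAG, $F=F(x')$ for some $x'\in K_z$. So the petals of $K_z$ are the petals of $K_z\setminus S$ in $G[F]$, together with petals that avoid $S\cup F$.

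The latter petals do not depend on $z$. Indeed, a vertex $u\notin S\cup F$ either is non-adjacent to some $s\in S$ or has no neighbor in $F$. Then $C_{K_z}(u)$ is the component containing $s$ or $F$ respectively, and Lemma 6(1) applies.

Thus $\Psi_G(K_z)-\Psi_{G[F]}(K_z\setminus S)$ is constant on $Y$, and Lemma 7 gives
$$h(Y)-\Psi_G(K_y)\le \mathrm{adapt}(G[F])-\sum_{P\text{ child of }F}\big(\mathrm{adapt}(G[P])-1\big).$$
The right sides telescope to at most $g$ plus the number of subproblems. Now apply (2). ∎

### 4.3 Building the list

A vertex $u$ *cuts* an edge $e$ of $T$ if $\mathrm{sep}(e)\subseteq N(u)$. Three observations are immediate.

* The vertex $u$ cuts every edge with exactly one end in $T_u$.
* If $u$ does not cut $e$, both ends of $e$ give the same answer to $u$.
* If $\mathrm{sep}(e)\subseteq K_z$, some vertex of $K_z$ cuts $e$, because $\mathrm{sep}(e)$ is not a maximal clique.

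The construction maintains a set $X$ of *picked* nodes and a partition of $T$ into subtrees called *cells*. Initially $X=\emptyset$ and $T$ is one cell. The *span* of a node set is the smallest subtree containing it. A *port* of a cell $R$ is a node of $R$ that is nearest to some picked node.

**Algorithm 1.**

*Process$(R,c)$, for a cell $R$ disjoint from $X$ and a node $c$:*

1. Take the ports of $R$ and the node of $R$ nearest to $c$. If $R$ is unsettled, also take a node of $R$ nearest to $T_{v_R}$.
2. Pick these nodes and the branching nodes of their span, one at a time. When $z$ is picked, append the unlisted vertices of $K_z$ to the list as a *block* $B_z$.
3. Split $R$ into new cells by deleting each of its edges that is cut by a vertex of a clique just picked.

*While some node is unpicked, run a phase. For each component of $T-X$ at the start of the phase:*

1. Let $c$ be its centroid.
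2. If $X\neq\emptyset$ and the node $c'$ of the span of $X$ nearest to $c$ is unpicked, call Process(cell of $c'$, $c$).
3. If $c$ is still unpicked, call Process(cell of $c$, $c$).

Picked nodes become singleton cells, so every call is legal. A cell changes only when it is processed. The order inside each block is chosen in Section 4.5.

Call a node $z$ *visible* from a node $y$ if no node of the path from $y$ to $z$ is picked before $z$.

**Lemma 9.**

1. Between calls, if a subtree $U$ avoids $X$, then at most two components of $T-U$ meet $X$. Each call picks at most six nodes.
2. At most $m=12(\log n+1)$ nodes are visible from any node.
3. If $T_v$ meets $R$ and $v$ is listed by the end of the call on $R$, then $v$ lies in a clique picked by that call.
4. A settled cell splits into singletons. An unsettled cell $R$ splits into cells of $h$-value at most $h(R)-1$.

*Proof.* (1) We show that $X$ always contains the branching nodes of its span. This implies the first claim. It follows that a cell has at most two ports, so a call picks at most four nodes and two branching nodes.

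Since the ports are picked, a call on $R$ leaves no unpicked branching node in $R$. Outside $R$, a new branching node can arise only if $R$ avoids the old span, and only at the node of the old span nearest to $R$. In step 2 of a phase, $R$ meets the span. In step 3, the node of the span nearest to $c$ is already picked. It is either $c'$, or the node nearest to $c$ in the cell processed in step 2.

(2) Components halve in each phase, so there are at most $\log n+1$ phases. A phase picks at most twelve nodes in the component containing $y$.

(3) If $v$ was listed before the call, then $T_v$ contains a picked node and meets $R$. So it contains a port.

(4) In a settled cell every separator equals $Q$, so every edge is cut. Now let $R$ be unsettled, and let $z$ be the picked node nearest to $T_{v_R}$. If $v_R\notin K_z$, every edge of $R$ cut by $v_R$ has its separator inside $K_z$. In either case, all edges of $R$ cut by $v_R$ are deleted. So the answer to $v_R$ is constant on each new cell. ∎

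### 4.4 Vertices of small width

Call an owned vertex $v$ a *candidate* if no vertex of $J(v)$ lies in an earlier block than $v$. By Lemma 5, every executed vertex is a spine vertex or a candidate.

**Lemma 10.** For every $t\ge1$, there are $O(tg)$ candidates of width at most $t$.

*Proof.* Fix a subproblem $F=F(x)$, with $S,\Sigma,y,Y$ as above and with $b$ children. In this proof, "candidate" means a candidate of width at most $t$ that is owned by $F$.

For such a $v$ we have $\alpha(v)\in\Sigma$, since otherwise $v$ would lie in a child. Hence $J(v)\subseteq F$ and $Pa(\alpha(v))\subseteq K_y$. Let $\tau(v)$ be the node $Pa[v]$. By (★), it is the node of $T_v$ nearest to $y$.

Let $R_1\supset R_2\supset\cdots$ be the processed cells that contain $y$. The call on $R_i$ is *step $i$*, and $A_i$ is the union of the cliques it picks. Step $i$ is *active* if $A_i$ contains a vertex of $F\setminus(A_1\cup\dots\cup A_{i-1})$.

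**Claim A.** *The number $a$ of active steps is at most $|\Sigma|+4+h(Y)-\Psi_G(K_y)$.*

Let $i$ be the first step for which $A_i$ contains some $u\in F\setminus\Sigma$. At most $|\Sigma|$ earlier steps are active, and if there is no such $i$ then $a\le|\Sigma|$.

The cell $R_{i+1}$ avoids $T_u$. Its port towards $T_u$ lies on the path from $y$ to $T_u\cap Y$, and so lies in $Y$. Thus step $i+1$ picks a clique containing $S$. Every edge leaving $Y$ either leaves $T_s$ for some $s\in S$ or has separator $S$. All these edges are cut, so $R_{i+2}\subseteq Y$.

By Lemma 9(4), at most $h(Y)-\Psi_G(K_y)$ unsettled steps and two settled steps remain. This proves Claim A.

Call a vertex outside $K_y$ *thin* if it has at most $t$ parents outside $K_y$. A clique contains at most $t+1$ thin vertices. By (1), every vertex of $J(v)\setminus\Sigma$ is thin when $v$ is a candidate.

For each node $z$ picked in an active step, let $u_z$ be the highest vertex of $K_z\cap(Des[x]\setminus\Sigma)$, if there is one. Let $Z$ consist of the thin vertices in all these cliques $K_z$ and $Pa(u_z)$. Then
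$$|Z|\le12a(t+1).$$

**Claim B.** *Let $z$ be picked in an active step, before the block of a candidate $v$. If $w\in J(v)\setminus\Sigma$ has a neighbor $u\in K_z\setminus Pa(\alpha(v))$, then $w\in Z$.*

Since $v$ is a candidate, $K_z$ avoids $J(v)$. So (1) forces $w\to u$. Hence $u_z$ exists, and $u_z\preceq u$. The vertices $u_z$ and $w$ are therefore comparable. If $u_z\preceq w$, then $u_z\in J(v)$, which is impossible. Thus $w\prec u_z\preceq u$, and so $w\in Pa(u_z)$. This proves Claim B.

It remains to count the candidates outside $Z$, which we call *late*. Let $v$ be late, and let $i$ be the last step with $\tau(v)\in R_i$.

The vertex $v$ is still unlisted after step $i$. Otherwise $v\in A_i$ by Lemma 9(3), and the first step $j$ with $v\in A_j$ would be active and put $v$ in $Z$.

Let $R(v)$ be the cell containing $\tau(v)$ just after step $i$. It has no picked node, so it is processed later. Any two cells of this form are equal or disjoint. The *gate* of $R(v)$ is the edge $e$ leaving it towards $y$. Some $u\in A_i$ cuts $e$, and we fix one as the *cutter* of $R(v)$. It has three properties.

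* **(i)** *$u\notin J(v)\cup Pa[v]$.* The vertex $u$ is in an earlier block than $v$, so $u\notin J(v)$. If $u\to v$, then (1) gives $u\in K_y\cap Pa[v]\subseteq\mathrm{sep}(e)$. This contradicts $\mathrm{sep}(e)\subseteq N(u)$.
* **(ii)** *$J(v)\cap\mathrm{sep}(e)$ is nonempty and consists of parents of $u$.* The subtree $T_{J(v)}$ contains $y$ and $\tau(v)$, and $J(v)$ is connected, so $J(v)$ meets $\mathrm{sep}(e)$. By (1) and (i), $u$ is not a parent of any vertex of $J(v)$.
* **(iii)** *Step $i$ is active.* The set $\mathrm{sep}(e)$ contains $S$ and meets $F$, so $u\in F$. If $u$ lay in an earlier $A_j$, then $e$ would have been deleted earlier.

**Claim C.** *The late vertices $v$ with $R(v)=R$ lie in six cliques.*

By (i), $\tau(v)\notin T_u$, so $R$ avoids $T_u$. Take $q\in J(v)\cap\mathrm{sep}(e)$. The subtree $T_q$ meets both $R$ and $T_u$, so it contains the port of $R$ towards $T_u$. Thus $q$ is listed by the end of the call on $R$. Since $v$ is a candidate, so is $v$. Lemma 9(3) proves Claim C.

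One step can create many cells, so we must also bound their total contribution. Say that a vertex $q$ *supports* $R$ if $T_q$ meets $R$ and $q\in J(v)$ for some late $v$ with $R(v)=R$.

**Claim D.** *A vertex $q$ supports at most eight cells.*

Choose one witnessing late vertex for each supported cell. Take two of these cells $R,R'$, with witnesses $v,v'$. Name them so that the gate $e'$ of $R'$ separates $R'$ from $R$. Then $q\in\mathrm{sep}(e')$.

Suppose that $v\in\mathrm{sep}(e')$. Then $\tau(v)$ lies on the path from $y$ to $R'$, so $R'$ was created no later than $R$. Its cutter $u'$ is thus in a clique picked in an active step before the block of $v$. As $u'$ is adjacent to $v\notin Z$, Claim B gives $u'\in Pa(\alpha(v))$. So $u'\to q$, contradicting (ii) for $v'$.

Hence $T_v$ and $T_{v'}$ lie on opposite sides of $e'$. The nodes whose blocks contain the witnesses are therefore distinct, and the path between any two of them meets $T_q$.

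By Lemma 9(1), at most two of these nodes are picked before the call that lists $q$. At most six are picked during that call. None is picked later, because the witnesses are candidates. This proves Claim D.

Call a vertex *special* if it equals $p(x')$ for a child $F(x')$ of $F$. There are at most $b$ special vertices.

**Claim E.** *If $v$ is late, then either a special vertex supports $R(v)$, or at least $|Pa(v)\cap J(v)|$ vertices of $\Sigma\cup Z$ support it.*

Let $c$ be the highest vertex of $J(v)$ whose subtree $T_c$ lies entirely beyond the gate $e$, as seen from $y$. It exists because $v$ qualifies, and $c\notin\Sigma$. Put $W=Pa(c)\cap J(v)$. By the choice of $c$, we have $W\subseteq\mathrm{sep}(e)$. So every vertex of $W$ supports $R(v)$. Claim B, applied to the cutter, gives $W\subseteq\Sigma\cup Z$. There are three cases.

* *All vertices of $[c,v]$ are owned by $F$.* No arc of this path is covered, so $|Pa(v)|\le|Pa(c)|$. By (1), $|Pa(v)\cap J(v)|\le|W|$.
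* *The vertex $c$ lies in a child $F(x')$.* Then $p(x')\in W$.
* *The vertex $c$ is owned by $F$, and $[c,v]$ meets a child $F(x')$.* Then $c\prec x'\prec v$, so $p(x')\in J(v)$ and $T_{Des[c]}\supseteq T_{Des[x']}\ni\tau(v)$. The nodes of these two subtrees nearest to $y$ occur in this order on the path from $y$ to $\tau(v)$. By (★), the first is $Pa[c]$, which is beyond $e$. So the second lies in $R(v)$, and by (★) it contains $p(x')$.

This proves Claim E.

**Counting.** By Claim D, at most $8b$ cells have a special supporter. By Claim C, each of them accounts for at most $6(t+1)$ late vertices.

In any other cell, take a clique of late vertices, and let $v$ be its lowest vertex. The clique has size at most $1+|Pa(v)\cap J(v)|\le2|Pa(v)\cap J(v)|$. By Claims C, D and E, these cells account for at most $6\cdot2\cdot8\,(|\Sigma|+|Z|)$ late vertices in total.

So $F$ has $O(t(a+b+|\Sigma|))$ candidates. Sum over all subproblems, using Claim A, Lemma 8 and (2). ∎

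Taking $t=\omega$ already gives $\mathrm{list}(G)=O(\omega g)$, for any order inside the blocks.

### 4.5 Vertices of large width

For $z$ visible from $y$, sort the vertices $w\in B_z\setminus K_y$ by increasing distance from $y$ to $T_w$, breaking ties by a fixed rule. Call this sequence $\Lambda(y,z)$. A term is a *record* if it is listed before all earlier terms of the sequence. Let $\rho(y,z,\ell)$ be the number of records among the first $\ell$ terms.

**Lemma 11.** The blocks can be ordered internally so that, for every node $y$ and all lengths $0\le\ell_z\le|\Lambda(y,z)|$,
$$\sum_z\rho(y,z,\ell_z)\le\log n+m+3\sum_z\log(\ell_z+1),$$
where $z$ ranges over the nodes visible from $y$.

*Proof.* Order each block uniformly and independently at random. The $j$-th term of a sequence is a record with probability $1/j$, independently over $j$. So $\mathbb E\,2^{\rho(y,z,\ell)}=\ell+1$, and
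$$\Xi_{y,z}=\sum_{\ell}\frac{2^{\rho(y,z,\ell)}}{(\ell+1)^3}$$
has mean less than 2. By independence and Lemma 9(2), $\mathbb E\sum_y\prod_z\Xi_{y,z}\le n2^m$. Fix orders for which the sum is at most $n2^m$. Keep one term in each factor and take logarithms. ∎

**Proof of Theorem 3.** Use Algorithm 1 with the orders of Lemma 11. This list depends only on $G$. It remains to bound its cost on any $G^*$ by $O(g\sqrt{\log n})$.

Let $\theta=\lceil\sqrt{\log n}\rceil$. By (2) and Lemma 10, the spine vertices and the candidates of width less than $\theta$ cost $O(\theta g)$. Now fix $i\ge0$, put $t=2^i\theta$, and consider the candidates with width in $[t,2t)$.

*Checkpoints.* All tails are spine vertices. Choose a residue modulo $t$ that contains the in-degrees of at most $3g/t$ tails, and call those tails *checkpoints*.

For each of our candidates $v$, the in-degree rises by at least $t$ along $J(v)$, one covered arc at a time. So $J(v)\setminus\{v\}$ contains a checkpoint. Assign $v$ to the lowest one, $x$. Let $y$ be the node of the subproblem whose spine contains $x$, and let $B_z$ be the block of $v$. The subtree $T_{J(v)}$ contains $y$ and $z$, and none of its nodes is picked before $z$. Hence $z$ is visible from $y$.

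*Executed candidates are records.* If $v\in F(w)$ and $w\ne v$, then $w\preceq\alpha(v)\preceq x$. Hence (★) applies to $F(v)=\{v\}$ in the subproblem of $x$. So $Pa[v]$ is the node of $T_v$ nearest to $y$.

Every term $w$ before $v$ in $\Lambda(y,z)$ has a subtree that reaches from $z$ at least as far towards $y$. So $w\in Pa(v)\setminus K_y$. Since $Pa[x]\subseteq K_y$, this gives $x\prec w\prec v$, and thus $w\in J(v)$. By Lemma 5, $v$ is executed only if it is a record.

*The prefixes are short in total.* Let $\ell(x,z)$ be the last position in $\Lambda(y,z)$ of a candidate assigned to $x$, or $0$ if there is none. Let $v$ be that candidate.

Each term $w$ of this prefix has $x$ as the lowest checkpoint strictly above it, so the prefixes are pairwise disjoint. Also $J(w)\subseteq J(v)$, so $w$ is a spine vertex or a candidate of width less than $2t$. By (2) and Lemma 10,
$$\sum_{x,z}\ell(x,z)=O(tg).$$

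*Summation.* Apply Lemma 11 to each checkpoint, and use $\log(\ell+1)\le2i+2\ell/4^i$. The number of executed candidates with width in $[t,2t)$ is at most
$$\frac{3g}{t}\,(\log n+m+6im)+\frac{O(tg)}{4^i}=O\!\left(\frac{1+i}{2^i}\,\theta g\right).$$
Summing over $i\ge0$ gives $O(\theta g)$. ∎

**Lower bounds.** Theorems 2 and 4 use a rooted tree in which each vertex is joined to the $k$ vertices above it. A list must place each vertex before most of its successors, or it pays for a large star. It then walks down some branch one level at a time. An adaptive algorithm descends $k$ levels per intervention. Appendix A gives the proofs.

## 5 Conclusion

Checks alone attain the worst-case trade-off of $r$-adaptive search. On a given essential graph, no fixed number of checks can replace even two planned rounds, while unlimited checks come within $O(\min\{\omega,\sqrt{\log n}\})$ of full adaptivity.

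The dependence on $\omega$ is tight, but a factor $\sqrt{\log\log n}$ separates our bounds in terms of $n$. We also leave open whether a list as good as that of Theorem 3 can be found in polynomial time, and what the gap is for bounded size interventions.

## A Deferred proofs

Take a complete $\Delta$-ary tree of depth $d$ with root $c_0$, and put a path of $k-1$ further vertices above $c_0$. In this appendix, "above", "below" and "successor" refer to this tree, while "parent" refers to the DAG.

Form $G(k,\Delta,d)$ by joining each vertex to those at most $k$ levels above it. The downward orientation has no v-structure, so the graph is chordal. It has $\omega=k+1$.

For $v$ at or below $c_0$, let $Q(v)$ be the clique formed by $v$ and the $k-1$ vertices above it. For a successor $c$ of $v$, let $U(c)$ be the subtree rooted at $c$. Then $N(U(c))=Q(v)$, and $c$ is the only vertex of $U(c)$ adjacent to all of $Q(v)$. Given a DAG in the class, call $c$ *rising* if some arc leaves $U(c)$.

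**Lemma 12.** The rising vertices form a possibly empty path $c_1,\dots,c_\lambda$ descending from $c_0$. If $v$ has a rising successor, then the vertex $k$ levels above $v$, if any, receives arcs from all of $Q(v)$.

*Proof.* Let $c$ be a non-rising successor of $v$. Every $s\in Q(v)$ is a parent of $c$ and is not a descendant of a vertex of $U(c)$. So $s$ is a parent of the top of $U(c)$, and that top must be $c$. Hence no successor of $c$ is rising.

Now consider the sets $U(c)$ for the successors $c$ of $v$, together with the singleton $k$ levels above $v$. Let $C,C'$ be two of these sets. They are connected, no edge joins them, and each contains a vertex adjacent to all of $Q(v)$.

Suppose $b\to s$ with $b\in C$ and $s\in Q(v)$. As there are no v-structures, all shortest paths from $s$ in $C'\cup\{s\}$ are directed away from $s$. So all of $C'$ descends from $b$. If $C'$ also sent an arc to $Q(v)$, symmetry would give a cycle. Thus at most one of these sets sends an arc to $Q(v)$, which proves both statements. ∎

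**Lemma 13.** $G(k,\Delta,d)$ has $\mathrm{adapt}\le d/k+2k+1$. If $d\le k$, it has $\mathrm{adapt}_2\le k+d$.

*Proof.* Start with $a=c_0$ and intervene on $a$. If $a$ has a parent exactly $k$ levels below it, that parent is rising. Replace $a$ by it and repeat. This takes at most $d/k+1$ interventions. By Lemma 12, it ends at some $a=c_j$ with $j\le\lambda\le j+k$.

Next, intervene on the at most $k$ vertices directly above $a$. Finally, intervene on the vertices below $a$ that are parents of a vertex of $Q(a)$. They are rising, so there are at most $\min\{k,d\}$ of them.

Consider an edge with upper end $b$ and lower end $b'$. The first applicable case below orients it.

1. If $b'$ is neither on the path down to $a$ nor within $k$ levels below $a$, it is not rising. So $b\to b'$.
2. If $b$ is more than $k$ levels above $a$, Lemma 12 gives $b'\to b$.
3. If $b$ is $a$ or is at most $k$ levels above $a$, it was intervened on.
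4. Otherwise, both ends are within $k$ levels below $a$. The vertex $s$ exactly $k$ levels above $b$ lies in $Q(a)$ and is not adjacent to $b'$. If $b\to s$, then $b$ was intervened on. If $s\to b$, then $b\to b'$ is forced.

When $d\le k$, we may take $a=c_0$ at once. The first round intervenes on $Q(c_0)$, and the second on its parents below $c_0$. ∎

For a non-leaf $v$ at or below $c_0$, define a DAG $D_v$ as follows. By (F4), orient the subgraph on $v$ and the vertices above it so that $Q(v)$ comes first, with $v$ last in $Q(v)$. Orient all other edges downward. Then $v\to c$ is covered for every successor $c$. By (F2):

> **(†)** Under $D_v$, a listed successor $c$ of $v$ is executed unless $v$ lies in a strictly earlier batch.

**Proof of Theorem 4.** Take $d=k^2$ and $\Delta=2d^2$. Then $\log n=O(k^2\log k)$, and Lemma 13 gives $\mathrm{adapt}\le3k+1$.

Suppose a random list has expected cost at most $d/2$ on every DAG. Append any missing vertices at its end, which does not change the cost. By (†), each non-leaf $v$ has a successor that precedes it with probability at most $d/(2\Delta)=1/(4d)$. Following these successors gives a fixed branch $c_0,\dots,c_d$. It appears in this order in the list with probability at least $3/4$.

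Orient upward all edges within this branch and the path above it, and orient all other edges downward. This DAG is in the class. For each $j<d$, the set $\{c_j,\dots,c_d\}$ is ancestral. Reversing all its arcs gives another DAG in the class and changes no parent set outside it. So $c_j$ is relevant until some vertex of this set is intervened on.

When the branch appears in order, all of $c_0,\dots,c_{d-1}$ are therefore executed. The expected cost is at least $3d/4$, a contradiction. ∎

**Proof of Theorem 2.** Give unlisted vertices the batch number $r+1$. Suppose an $r$-batch list always executes fewer than $\Delta$ interventions. Then each non-leaf $v$ at or below $c_0$ has a successor with a strictly larger batch number. Otherwise all its successors are listed, using (F3) if $v$ is unlisted, and by (†) all $\Delta$ of them are executed under $D_v$. So some branch $c_0,c_1,\dots,c_d$ has strictly increasing batch numbers.

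*Part 2.* In $G(r+1,\Delta,r+1)$, such a branch needs $r+2$ distinct batch numbers, which is impossible. Lemma 13 gives $\mathrm{adapt}_2\le2r+2$.

*Part 1.* Start from $G(r,\Delta,r)$. For each leaf $c$, with predecessor $v$, add a vertex $c^+$ adjacent to $c$ and to $Q(v)\setminus\{v\}$. Extend each $D_v$ by making the new vertices sinks. The argument above still applies, and gives a vertex $v=c_{r-1}$ with batch number at least $r$.

Under $D_v$, reversing $v\to c\to c^+$ for a successor $c$ gives another DAG in the class and changes no other parent set. So the edge $cc^+$ stays unoriented until $v$, $c$ or $c^+$ is intervened on. By (F3), one of $c,c^+$ is listed, and whichever comes first is executed. This costs at least $\Delta$ interventions, a contradiction.

For the adaptive bound, Lemma 13 orients the induced subgraph $G(r,\Delta,r)$ in two rounds with at most $2r$ interventions. If a leaf $c$ is not rising in that subgraph, then $v\to c$ forces $c\to c^+$, and acyclicity orients the other edges at $c^+$. At most one leaf is rising, and the third round intervenes on its vertex $c^+$. ∎
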